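# A half-space algorithm with a nearly optimal number of projections for smooth pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient extragradient methods move one of the two programs in each iteration from the feasible set $C$ to a half-space. We determine how far this saving can be taken. Let the bifunction be pseudomonotone on $C$, and convex and differentiable in its second argument with a Lipschitz diagonal gradient. Let $C$ contain a known ball and be smooth of order $q\in[1,2]$, where $q=1$ is no restriction. Given the constants of a solvable problem, our algorithm finds an $\varepsilon$-solution with $O(\varepsilon^{-2})$ gradient evaluations and programs over at most three half-spaces, but only $O(\varepsilon^{-2/q}+\varepsilon^{-1}\log(1/\varepsilon))$ projections onto $C$. In an infinite-dimensional Hilbert space, every deterministic method needs $\Omega(\varepsilon^{-2/q}/\log^4(1/\varepsilon))$ projections in the worst case, however large its finite budget of other operations. If the solution must also be a fixed point of a quasi-nonexpansive mapping, such methods need $\Omega(\varepsilon^{-2})$ projections even when $q=2$.

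**Keywords:** Subgradient extragradient method; Pseudomonotone equilibrium problem; Fixed point problem; Projection complexity; Lower bound

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem [1, 2]

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C, \tag{1.1}$$

and write $EP(f)$ for its solution set.

The extragradient method [3, 4] solves pseudomonotone problems with two strongly convex programs over $C$ per iteration. When $C$ is complicated, these programs dominate the cost. The subgradient extragradient method [5, 6] replaces the second one by a program over a half-space. Yin and Liu [7] combined this device with inertia and viscosity to find a point of $EP(f)$ that is also fixed by a quasi-nonexpansive mapping $U$.

These methods still solve a program over $C$ in every iteration. For Lipschitz pseudomonotone variational inequalities, the best dimension-free bound known to us is $O(\varepsilon^{-2})$ projections for a residual $\varepsilon$ [8]. Relaxed methods linearize the constraints instead of projecting, but they too consult the constraints at every step [9, 10]. Cutting-plane methods have bounds that depend on the dimension [11].

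Larger savings are known under convexity or monotonicity. The closest result is that of Thekumparampil, Jain, Netrapalli and Oh [12]. They minimize a nonsmooth function, convex on a neighbourhood of $C$, with $O(\varepsilon^{-2})$ subgradients and $O(\varepsilon^{-1})$ projections. Sliding methods separate the costs of two oracles in monotone problems [13]. Such arguments add penalties to the problem and average gap inequalities. Neither operation is generally available under pseudomonotonicity.

Motivated by [7], we ask how many programs over $C$ are really needed when programs over half-spaces are cheap. We treat bifunctions for which $F(x)=\nabla_2f(x,x)$ is Lipschitz, on sets that contain a known ball and are $q$-smooth in the sense of Definition 2.2. The worst-case number of projections is as follows.

| Problem | Sufficient | Necessary |
|---|---|---|
| (1.1), $q=2$ | $O(\varepsilon^{-1}\log(1/\varepsilon))$ | $\Omega(\varepsilon^{-1}/\log^4(1/\varepsilon))$ |
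| (1.1), $1\le q<2$ | $O(\varepsilon^{-2/q})$ | $\Omega(\varepsilon^{-2/q}/\log^4(1/\varepsilon))$ |
| (1.1) and $x=Ux$, even for $q=2$ | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |

The upper bounds assume known problem constants and use $O(\varepsilon^{-2})$ cheap operations. The lower bounds hold for all deterministic methods in infinite dimension, with any finite budget of cheap operations. Thus, on a set with a $C^{1,1}$ boundary, the number of projections can be reduced to about its square root. On a general set the exponent of the subgradient extragradient method cannot be improved. For the common solution problem of [7], only a constant factor can be saved.

The algorithm uses the projection scheme of Haugazeau (see [14, 15]) and normalized cuts with a margin, as in perceptron methods. The extra coordinate that absorbs a missing margin resembles a device of Freund and Schapire [16]. The new ingredient is an alternative: either many cheap cuts combine into one deep cut, or a Tikhonov regularization of the problem is strongly pseudomonotone near the current point and has its solution there. The lower bounds use resisting oracles [17] and chains of hidden coordinates [18].

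Section 2 collects the tools. Section 3 presents the algorithm and its analysis. Section 4 constructs the two families of problems that give the lower bounds.

## 2 Preliminaries

We write $B(x,R)$ for a closed ball, $P_C$ for the metric projection, $N_C$ for the normal cone and $t_+=\max\{t,0\}$.

**Definition 2.1** The bifunction $f$ is pseudomonotone on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. An operator $F$ is pseudomonotone on $C$ if the bifunction $\langle F(x),y-x\rangle$ is.

**Definition 2.2** Let $q\in[1,2]$ and $\kappa\ge1$. The set $C$ is $q$-smooth with constant $\kappa$ if, for all $x\in C$, $0\ne\nu\in N_C(x)$ and $y\in H$,

$$\langle\nu,y-x\rangle\le0\quad\Longrightarrow\quad \operatorname{dist}(y,C)\le\kappa\|y-x\|^q .$$

Every closed convex set is $1$-smooth. A set $\{g\le0\}$ is $q$-smooth if $g$ is convex and $\nabla g$ is Hölder continuous of order $q-1$ and bounded away from zero on the boundary. Ellipsoids are $2$-smooth, and $\ell_p$ balls in $\mathbb R^d$ with $1<p<\infty$ are $\min\{p,2\}$-smooth.

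For an operator $F$ we use the residual $r(x)=\|x-P_C(x-F(x))\|$.

**Lemma 2.1** Let $f$ be pseudomonotone on $C$, let each $f(x,\cdot)$ be convex and differentiable, and let $F(x)=\nabla_2f(x,x)$ be $1$-Lipschitz.

(i) $F$ is pseudomonotone on $C$, and $\langle F(y),y-x^*\rangle\ge0$ for all $x^*\in EP(f)$ and $y\in C$.

(ii) If $x\in C$ and $v\in F(x)+N_C(x)$, then $r(x)\le\|v\|$, and $f(x,y)\ge-\|v\|\|y-x\|$ for all $y\in C$.

(iii) If $x\in H$ and $y=P_C(x-F(x))$, then $F(y)+N_C(y)$ contains a vector of norm at most $2r(x)$.

**Proof** Since $f(x,y)\ge\langle F(x),y-x\rangle$, we get (i) and the second claim of (ii). The first claim follows from $x=P_C(x-F(x)+v)$. In (iii), take $x-y+F(y)-F(x)$. ∎

**Lemma 2.2** (see [19]) If $G$ is continuous and pseudomonotone on a nonempty bounded closed convex set $X$, then some $p\in X$ satisfies $\langle G(p),y-p\rangle\ge0$ for all $y\in X$.

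**Proof** The sets $\{x\in X:\langle G(y),y-x\rangle\ge0\}$, $y\in X$, are weakly compact. Those indexed by $y_1,\dots,y_k$ all contain a solution of the variational inequality on $\operatorname{conv}\{y_1,\dots,y_k\}$. Hence all the sets share a point $p$. Replace $y$ by $p+t(y-p)$, divide by $t$ and let $t\downarrow0$. ∎

In any Hilbert space, put $W(w)=\{x:\langle w,x-w\rangle\ge0\}$. For a closed half-space $Q$, let $\Pi(w,\bar w,Q)$ be the point of least norm in $W(w)\cap W(\bar w)\cap Q$. We call a projection onto an intersection of at most three half-spaces a *small program*. It takes a bounded number of inner products and linear combinations.

**Lemma 2.3** (cf. [14, 15]) Let $w_0=0$ and $w_{j+1}=\Pi(w_j,\bar w_j,Q_j)$, where $\bar w_j\in\{w_0,\dots,w_j\}$. If $x\in Q_0\cap\dots\cap Q_{n-1}$, then $w_n$ is well defined, $x\in W(w_n)$ and $\|w_n\|\le\|x\|$. Moreover, for $j<n$,

$$\|w_{j+1}\|^2\ge\|w\|^2+\|w_{j+1}-w\|^2,\qquad w\in\{w_j,\bar w_j\}. \tag{2.1}$$

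**Proof** A closed convex set whose point of least norm is $w$ lies in $W(w)$. Induction gives the first claims, and (2.1) restates $w_{j+1}\in W(w)$. ∎

**Lemma 2.4** (cf. [5]) Let $G:H\to H$ be $2$-Lipschitz and $w\in H$. Put

$$y=P_C\big(w-\tfrac14G(w)\big),\quad E=\{x:\langle w-\tfrac14G(w)-y,x-y\rangle\le0\},\quad w^+=P_E\big(w-\tfrac14G(y)\big). \tag{2.2}$$

Then, for every $p\in C$,

$$\|w^+-p\|^2\le\|w-p\|^2-\tfrac34\|w-y\|^2-\tfrac12\langle G(y),y-p\rangle .$$

**Proof** Since $p\in E$, the projection inequality gives

$$\|w^+-p\|^2\le\|w-p\|^2-\|w-y\|^2-\|w^+-y\|^2+2\langle w-y-\tfrac14G(y),w^+-y\rangle-\tfrac12\langle G(y),y-p\rangle .$$

Since $w^+\in E$, the fourth term on the right is at most $\frac12\langle G(w)-G(y),w^+-y\rangle\le\frac14\|w-y\|^2+\|w^+-y\|^2$. ∎

## 3 The algorithm and its convergence

We work under the following conditions.

**Condition (A):**

(A1) $f$ is pseudomonotone on $C$.

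(A2) $f(x,\cdot)$ is convex and differentiable for every $x\in H$. The operator $F(x)=\nabla_2f(x,x)$ is $1$-Lipschitz, and $\|F(0)\|\le1$.

(A3) There is $x^*\in EP(f)$ with $\|x^*\|\le1$.

**Condition (B):**

(B1) $B(0,\rho)\subset C$, where $\rho\in(0,1]$.

(B2) $C$ is $q$-smooth with constant $\kappa$.

**Remark 3.1** The unit constants are a normalization. Suppose that $F$ is $L$-Lipschitz, $B(o,\rho D)\subset C$ and $\|x^*-o\|\le D$. Enlarge $L$ so that $\|F(o)\|\le LD$, substitute $x=o+Dx'$, and divide $f$ by $LD^2$.

Also, $F$ is Lipschitz whenever the gradients $\nabla_2f(x,\cdot)$ are $L_0$-Lipschitz and $f$ satisfies on $H$ the usual Lipschitz-type condition

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

Indeed, these assumptions give $\langle F(x)-F(y),z-y\rangle\le(c_1+\frac{L_0}2)\|x-y\|^2+(c_2+\frac{L_0}2)\|z-y\|^2$ for all $z$.

For $\varepsilon\in(0,1)$, set

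$$\theta=\frac{\rho}{1000},\qquad s=\frac{\rho\theta^2\varepsilon}{144},\qquad \eta=\frac{\rho s}{8},\qquad \sigma=\frac\rho5\Big(\frac\eta\kappa\Big)^{1/q}. \tag{3.1}$$

For $z\in H$, put $z'=(1+2\sigma/\rho)z$ and

$$T(z)=\{x:\langle z'-P_Cz',\,x-P_Cz'\rangle\le0\}.$$

This set contains $C$ and costs one projection. It is a half-space, or $H$ if $z'\in C$.

**Algorithm 3.1**

**(Step 0)** Set $c=\bar c=0$ and $T=T(0)=H$.

**(Step 1)** If $\|c-\bar c\|>\sigma/2$, set $\bar c=c$ and $T=T(c)$. If now $c\notin T$, put $Q=T$ and go to Step 4.

**(Step 2)** Compute $M=\|F(c)\|$. If $M\le\varepsilon/2$, stop and return $c/(1+s/8)$. Otherwise put $R=\theta M$ and $\mu=\varepsilon/(2M)$.

**(Step 3)** In $H\times\mathbb R$, set $w=(u,\tau)=0$ and $\bar w=(\bar u,\bar\tau)=0$. Set $T'=T$. While $\|w\|<R/2$, repeat (a)–(c).

(a) If $\|u-\bar u\|>\sigma/2$, set $\bar w=w$ and $T'=T(c+u)$.

(b) If $c+u\notin T'$, put $Q'=\{(u',\tau'):c+u'\in T'\}$. Otherwise compute $y=(c+u)/(1+s/8)$ and $n=F(y)/\|F(y)\|$, and put

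$$Q'=\{(u',\tau'):\langle n,y-c-u'\rangle\ge s(1-\tau'/R)\}. \tag{3.2}$$

(c) Replace $w$ by $\Pi(w,\bar w,Q')$.

On leaving the loop, go to Step 5 if $\tau>\|w\|/4$. Otherwise put $Q=\{x:\langle u,x-c\rangle\ge R\|w\|/4\}$.

**(Step 4)** Replace $c$ by $\Pi(c,\bar c,Q)$ and return to Step 1.

**(Step 5)** Put $G(x)=F(x)+\mu(x-c)$. Starting from $w=c$, repeat the subgradient extragradient step (2.2) until $\|w-y\|\le\varepsilon/24$. Return $y$.

We call each new computation of $T$ or $T'$ a *renewal*. Before Step 5, renewals are the only operations that involve $C$.

**Lemma 3.1** Let $\|z\|\le2$, $\|x\|\le2$ and $x\in T(z)\cap B(z,\sigma)$. Then $y=x/(1+s/8)$ belongs to $C$, and $\|y-x\|\le s/4$.

**Proof** We first show that $\operatorname{dist}(x,C)\le\eta$. If $z'\in C$, then the convex hull of $z'$ and $B(0,\rho)$ contains the ball about $z$ of radius $2\sigma/(1+2\sigma/\rho)\ge\sigma$. Hence $x\in C$.

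If $z'\notin C$, then $P_Cz'$ is also the projection of $z'$ onto $T(z)$. Therefore

$$\|x-P_Cz'\|\le\|x-z'\|\le\sigma+4\sigma/\rho\le5\sigma/\rho,$$

and (B2) gives $\operatorname{dist}(x,C)\le\eta$.

Now write $x=x_0+h$ with $x_0\in C$ and $\|h\|\le\eta$. By (B1),

$$y=\frac{\rho}{\rho+\eta}\,x_0+\frac{\eta}{\rho+\eta}\cdot\frac{\rho h}{\eta}\in C .$$

Finally, $\|y-x\|\le s\|x\|/8\le s/4$. ∎

In the next two lemmas, Step 3 is entered with $\|c\|\le1$ and $\|\bar c\|\le1$. Theorem 3.1 will show that this is always so. We then have

$$\varepsilon/2<M\le2,\qquad s\le R\le1/500,\qquad \varepsilon/4\le\mu<1,\qquad \mu R=\theta\varepsilon/2. \tag{3.3}$$

**Lemma 3.2** The loop of Step 3 is well defined and finite. It uses at most $R^2/\sigma^2$ renewals and $17R^2/s^2$ evaluations of $F$. All its points $y$ lie in $C\cap B(c,R)$. If it ends with $\tau\le\|w\|/4$, then $x^*\in Q$ and $\operatorname{dist}(c,Q)\ge R/4$.

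**Proof** After (a), we have $T'=T(z)$ for a point $z$ with $\|z\|\le2$ and $\|c+u-z\|\le\sigma$. By Lemma 3.1, each $y$ belongs to $C$, and $\|y-c\|\le R/2+s/4\le R$. In particular $\|F(y)\|\ge M-R>0$. By Lemma 2.1(i), the point $(x^*-c,R)$ lies in every $Q'$, so Lemma 2.3 applies.

In a pass that uses (3.2), we have $\langle n,y-c-u\rangle\le s/4$ and $s(1-\tau/R)>s/2$. The normal vector $(-n,s/R)$ of (3.2) has length at most $2$, so $\operatorname{dist}(w,Q')\ge s/8$. By (2.1), the pass increases $\|w\|^2$ by at least $s^2/64$. No pass decreases $\|w\|$. Hence there are at most $16R^2/s^2+1$ such passes.

By (2.1) again, each renewal increases $\|\bar w\|^2$ by more than $\sigma^2/4$, and $\|\bar w\|<R/2$. This bounds the number of renewals. A pass with $c+u\notin T'$ is the last one, or is followed by a renewal or by a pass that uses (3.2). So the loop is finite.

At the exit, Lemma 2.3 gives $\langle u,x^*-c\rangle+\tau R\ge\|w\|^2\ge R\|w\|/2$. If $\tau\le\|w\|/4$, it follows that $x^*\in Q$. The distance bound follows from $\|u\|\le\|w\|$. ∎

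The next lemma explains what the other exit means.

**Lemma 3.3** If Step 3 ends with $\tau>\|w\|/4$, then there are $p\in C\cap B(c,2R)$ and $v\in F(p)+N_C(p)$ with $\|v\|<\mu R$.

**Proof** By Lemma 2.2, the variational inequality for $F$ on $C\cap B(c,2R)$ has a solution $p$. The set $C$ meets the interior of this ball, by Lemma 3.1 applied to $c$. The sum rule for normal cones therefore gives $v\in F(p)+N_C(p)$ with $-v\in N_{B(c,2R)}(p)$.

Suppose that $\|v\|\ge\mu R$. Then $\|p-c\|=2R$ and $v=-\|v\|(p-c)/(2R)$. For every $y\in C\cap B(c,R)$,

$$\langle F(p),y-p\rangle\ge\langle v,y-p\rangle\ge\|v\|R\ge\theta\varepsilon R/2. \tag{3.4}$$

Put $t=12s/\rho$ and $\tilde p=(1-t)p\in C$. For a pair $(y,n)$ from the loop, let $p'=\tilde p+t\rho n=\tilde p+12sn$. By (B1), $p'\in C$. Also $\|p'-p\|\le3t=\theta^2\varepsilon/4\le R$. Using $\|y-p\|\le3R$ and $\|F(p')\|\le M+3R$, we obtain from (3.4)

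$$\langle F(p'),y-p'\rangle\ge\frac{\theta\varepsilon R}{2}-\frac{\theta^2\varepsilon}{4}(M+6R)\ge0,$$

because $M+6R\le2M$ and $R=\theta M$. Pseudomonotonicity gives $\langle n,y-p'\rangle\ge0$, that is,

$$\langle n,y-\tilde p\rangle\ge12s .$$

Thus $(\tilde p-c,-11R)$ lies in every $Q'$. At the exit, Lemma 2.3 yields

$$\langle u,\tilde p-c\rangle\ge\|w\|^2+11R\tau>\tfrac{13}{4}R\|w\| .$$

This is impossible, since $\|\tilde p-c\|\le2R+2t\le3R$. ∎

Adding a multiple of the identity can destroy pseudomonotonicity. The following lemma will show that this does not happen near the point $p$.

**Lemma 3.4** Let $x,y\in C\cap B(0,2)$ and $h=\|y-x\|\le1$. Suppose that $-\langle F(x),x\rangle\ge m$ and $-\langle F(x),y\rangle\ge m$, where $m>0$. If $|\beta|\le mh$, then

$$\langle F(x),y-x\rangle\ge\beta\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge\beta-8h|\beta|/m .$$

**Proof** First let $\beta\ge0$. Put $m_1=-\langle F(x),x\rangle$ and $t=\beta/(m_1+6h)$, so that $t\le\beta/m\le h$. The point $x'=(1-t)x$ lies in $C$, and

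$$\langle F(x'),y-x'\rangle\ge\beta-tm_1-2t(h+2t)\ge0 .$$

Hence $\langle F(y),y-x'\rangle\ge0$, which gives

$$\langle F(y),y-x\rangle\ge-t\langle F(y),x\rangle\ge t(m_1-2h)=\beta-8ht .$$

Now let $\beta<0$. Put $m_2=-\langle F(x),y\rangle$ and $t=|\beta|/m_2\le|\beta|/m\le h$. The point $y'=(1-t)y$ lies in $C$, and $\langle F(x),y'-x\rangle\ge0$. Hence $\langle F(y'),y'-x\rangle\ge0$, and so $\langle F(y),y'-x\rangle\ge-2t(h+2t)\ge-6th$. Therefore

$$\langle F(y),y-x\rangle\ge-6th+t\langle F(y),y\rangle\ge-6th-t(m_2+2h)=\beta-8ht .\qquad∎$$

**Theorem 3.1** Suppose that Conditions (A) and (B) hold, and let $\varepsilon\in(0,1)$. Then Algorithm 3.1 stops at a point $x\in C$ with

$$r(x)\le\varepsilon\qquad\text{and}\qquad f(x,y)\ge-\varepsilon\|y-x\|\quad\text{for all }y\in C .$$

The number of projections onto $C$ is at most

$$\frac{21}{\sigma^2}+\frac{64}{\varepsilon}\log\frac1\varepsilon+2=O\Big(\varepsilon^{-2/q}+\varepsilon^{-1}\log\frac1\varepsilon\Big).$$

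The number of evaluations of $F$ and of small programs is $O(\varepsilon^{-2})$. The implied constants depend only on $\rho$ and $\kappa$.

**Proof** By Lemma 2.1(ii), the accuracy claims follow once $F(x)+N_C(x)$ contains a vector of norm at most $\varepsilon$.

**Claim 1.** *Steps 1–4 use at most $21/\sigma^2$ projections and $O(\varepsilon^{-2})$ other operations.*

By induction, using Lemmas 2.3 and 3.2, every $Q$ contains $x^*$ and every $c$ has norm at most $1$. Each renewal in Step 1 increases $\|\bar c\|^2$ by more than $\sigma^2/4$, so there are at most $4/\sigma^2$ of them.

Each execution of Step 3 that leads to Step 4 increases $\|c\|^2$ by at least $R^2/16$. At most one execution leads to Step 5. Hence $\sum R^2\le17$, where the sum is over all executions.

By Lemma 3.2, Step 3 uses at most $17/\sigma^2$ renewals in total. Since $R\ge s$, Steps 2 and 3 use $O(s^{-2})$ evaluations. A small program with $Q=T$ is followed by a renewal or an evaluation. The same holds in Step 3, apart from its last pass. So there are $O(s^{-2}+\sigma^{-2})=O(\varepsilon^{-2})$ small programs, and the claim follows.

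If the algorithm stops in Step 2, then Lemma 3.1 gives $x\in C$ and $\|F(x)\|\le\varepsilon/2+s/4\le\varepsilon$. Assume from now on that it reaches Step 5. Let $p$ and $v$ be given by Lemma 3.3, and put $X=C\cap B(c,20R)\subset B(0,2)$.

**Claim 2.** *For $x,y\in X$,*

$$\langle G(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle G(y),y-x\rangle\ge\tfrac\mu2\|y-x\|^2. \tag{3.5}$$

The vector $\nu=v-F(p)\in N_C(p)$ satisfies $\|\nu\|\ge M-3R$. By (B1), $\langle\nu,p\rangle\ge\rho\|\nu\|$. Since $\rho M=1000R$,

$$-\langle F(p),p\rangle\ge\rho(M-3R)-2R\ge995R .$$

Points of $X$ are within $22R$ of $p$, and $\|F(p)\|\le3$. Hence, for all $x,y\in X$,

$$-\langle F(x),y\rangle\ge995R-110R\ge320R .$$

Apply Lemma 3.4 with $m=320R$ and $\beta=-\mu\langle x-c,y-x\rangle$. Here $h\le40R\le1$ and $|\beta|\le20\mu Rh\le mh$. We get $\langle F(y),y-x\rangle\ge\beta-\mu h^2/2$. Adding $\mu\langle y-c,y-x\rangle$ proves (3.5).

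**Claim 3.** *The variational inequality for $G$ on $C$ has a solution $p_\mu\in B(c,8R)$.*

By Claim 2 and Lemma 2.2, there is a solution $p_\mu$ on $X$. From (3.5) and $G(p)=v-\nu+\mu(p-c)$,

$$\tfrac\mu2\|p-p_\mu\|^2\le\langle G(p),p-p_\mu\rangle\le3\mu R\|p-p_\mu\| .$$

Thus $\|p_\mu-c\|\le8R$. The ball constraint is inactive, so $p_\mu$ is a solution on $C$.

**Claim 4.** *Step 5 ends within the stated number of projections and has the required accuracy.*

The operator $G$ is $2$-Lipschitz, and $p_\mu=P_C(p_\mu-\frac14G(p_\mu))$. Suppose that $\|w-p_\mu\|\le8R$, as is true at the start. Then $\|y-p_\mu\|\le\frac32\|w-p_\mu\|\le12R$, so $y\in X$. Lemma 2.4 and (3.5) give

$$\|w^+-p_\mu\|^2\le\|w-p_\mu\|^2-\tfrac34\|w-y\|^2-\tfrac\mu4\|y-p_\mu\|^2\le\big(1-\tfrac\mu8\big)\|w-p_\mu\|^2 .$$

By induction, after $k$ steps we have $\|w-y\|\le20Re^{-\mu k/16}$. By (3.3), this is at most $\varepsilon/24$ once $k\ge64\varepsilon^{-1}\log(1/\varepsilon)$. Each step uses one projection, two evaluations and one small program.

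At termination, $4(w-y)-G(w)+F(y)\in F(y)+N_C(y)$. The norm of this vector is at most

$$6\|w-y\|+\mu\|y-c\|\le\varepsilon/4+10\theta\varepsilon\le\varepsilon .\qquad∎$$

## 4 Worst-case problems

In this section $H$ is infinite-dimensional and $f(x,y)=\langle F(x),y-x\rangle$. For such $f$, a proximal program over $C$ is a projection, and a proximal program over a half-space is explicit.

A *method* is a deterministic procedure that learns about the problem only by evaluating $F$ and $P_C$, and also $U$ in Problem 2. It may query arbitrary points of $H$. All other computations are free.

Let $e,a_1,\dots,a_m,b_1,\dots,b_m$ be orthonormal, and define

$$K=\{x:\langle a_i,x\rangle\le\langle b_i,x\rangle\text{ for all }i\},\qquad C=\{x:\langle e,x\rangle+d(x)^q\le\tfrac12\}, \tag{4.1}$$

where $d(x)=\operatorname{dist}(x,K)=\big(\frac12\sum_i\langle a_i-b_i,x\rangle_+^2\big)^{1/2}$. The normal vectors at a boundary point $y$ have the form

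$$\lambda(e+g),\qquad\lambda\ge0,\quad g=\sum_ig_i(a_i-b_i)\in\partial(d^q)(y), \tag{4.2}$$

and $\|g\|=q\,d(y)^{q-1}$ when $y\notin K$.

**Lemma 4.1** The set (4.1) satisfies Condition (B) with $\rho=1/4$ and $\kappa=6$.

**Proof** Only (B2) for $q>1$ needs an argument. For $u,h\in H$,

$$\|u+h\|^q\le\|u\|^q+q\|u\|^{q-2}\langle u,h\rangle+6\|h\|^q,$$

where the middle term is $0$ if $u=0$. For $\|h\|\le\|u\|$, this follows from the concavity of $t^{q/2}$. Otherwise the left side is at most $4\|h\|^q$ and the middle term is at least $-2\|h\|^q$.

Let $x$ be a boundary point, and let $y$ lie in its supporting half-space. Take $u=x-P_Kx$ and $h=y-x$. Since $d(y)\le\|u+h\|$, we get $\langle e,y\rangle+d(y)^q\le\frac12+6\|h\|^q$. Hence $y-6\|h\|^qe\in C$. ∎

**Lemma 4.2** Suppose that $F(x)$ is a combination of $e,a_1,\dots,a_m$ whose coefficients are fixed functions of the coordinates of $x$ along $e$, the $a_i$ and the $b_i$. Suppose also that, for every $k$,

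$$\langle b_k,x\rangle=0\quad\Longrightarrow\quad\langle a_i,F(x)\rangle=0\ \text{ for all }i>k. \tag{4.3}$$

Consider a method that, for every choice of the orthonormal system, uses at most $N$ evaluations and at most $m-2$ projections. Then, for some choice, its output $x$ satisfies $\langle a_m,x\rangle=0$.

**Proof** We choose the vectors during the run. Each new vector is taken orthogonal to those already chosen and to all queries made so far. Start with $e$ and $a_1$.

Between projections $k-1$ and $k$, the vectors $a_1,\dots,a_k$ and $b_1,\dots,b_{k-1}$ are fixed. All remaining coordinates of a query will be zero. By (4.3), its value under $F$ is already determined.

At projection $k$, choose $b_k$. Answer with the projection onto the set $C_k\supset C$ defined by the first $k$ pairs in (4.1). This moves the query only along $e$ and those pairs. The answer therefore lies in $C$ and is the projection onto $C$. Then choose $a_{k+1}$.

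Every finite part of this run extends to an actual problem, so the method must stop within its budget. Choose the remaining vectors, which include $a_m$, orthogonal to the output as well. ∎

### Problem 1. The equilibrium problem

**Theorem 4.1** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $q\in[1,2]$, $0<\varepsilon\le\varepsilon_0$ and $N\in\mathbb N$. Suppose that a method returns a point with $r(x)\le\varepsilon$ on every problem satisfying (A) and (B) with $\rho=1/4$ and $\kappa=6$, using at most $N$ evaluations of $F$. Then on some such problem it uses at least

$$c_0\,\varepsilon^{-2/q}/\log^4(1/\varepsilon)$$

projections onto $C$.

**Proof** Put

$$\gamma=200\varepsilon,\quad\omega=\gamma^{1/q},\quad\Lambda=2\log\frac1\gamma,\quad\vartheta=\frac1{4\Lambda},\quad\ell=\frac\omega\vartheta,\quad m=\Big\lfloor\frac1{200\Lambda^4\omega^2}\Big\rfloor .$$

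For small $\varepsilon$, uniformly in $q$, we have $\gamma\le\omega$, $\Lambda\ge3$, $3\le m\le\gamma^{-2}$, and

$$2+\log(8m)\le2\Lambda,\qquad\exp(1-\Lambda)\le\vartheta/(4\sqrt m). \tag{4.4}$$

We show that $m-2$ projections do not suffice.

**Step 1.** *An auxiliary field.* For $\alpha\in\mathbb R^m$ and $\beta\in(0,1)$, let $u_i=\exp(2-\alpha_i)$ for $i\le m$, and let $u_{m+1}=1$. Put $w_i(\tau)=\min\{1,(\tau-i+1)_+\}$. There is a unique $\tau\in(0,m+1)$ with

$$\sum_{i=1}^{m+1}w_i(\tau)u_i=\beta .$$

Define $\pi(\alpha,\beta)=(w_i(\tau)u_i)_{i\le m}\ne0$ and $n(\alpha,\beta)=\pi/\|\pi\|$. Equivalently,

$$\pi_i=\min\Big\{u_i,\Big(\beta-\sum_{j<i}u_j\Big)_+\Big\},$$

so $\pi$ is locally Lipschitz.

Where $k-1\le\tau\le k$, we have $\pi_i=u_i$ for $i<k$ and $\pi_i=0$ for $i>k$. If $k\le m$, then also $\pi_k=\beta-\sum_{i<k}u_i$. Hence, almost everywhere along any Lipschitz curve,

$$\|\dot\pi\|\le2\sum_i\pi_i|\dot\alpha_i|+|\dot\beta|\le2\|\pi\|\|\dot\alpha\|+|\dot\beta|,\qquad\|\dot n\|\le2\|\dot\alpha\|+\frac{|\dot\beta|}{\|\pi\|}. \tag{4.5}$$

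**Step 2.** *Definition of $F$.* For $x\in H$, put

$$\alpha(x)=\big(\langle a_i,x\rangle/\ell\big)_{i\le m},\qquad\xi(x)=\min\Big\{\Lambda,\ \Lambda+\frac{\langle e,x\rangle-1/2}{\gamma}\Big\}.$$

If $\xi\le0$, set $V(x)=0$ and $\tau(x)=\xi$. If $\xi>0$, let $\beta=1-\exp(-\xi)$, and let $\alpha'$ solve

$$\alpha'=\alpha+\vartheta\xi\,n(\alpha',\beta). \tag{4.6}$$

By (4.5) and $\vartheta\xi\le1/4$, the right side is a $\frac12$-contraction in $\alpha'$. So $\alpha'$ is unique and locally Lipschitz in $x$. Also $\alpha_i\le\alpha_i'\le\alpha_i+1/4$.

Let $\tau(x)$, $\pi(x)$ and $n(x)$ be the quantities of Step 1 at $(\alpha',\beta)$, and set

$$\Delta=\exp(-\xi)+\vartheta\|\pi\|,\qquad V(x)=\frac\vartheta\Delta\sum_i\pi_ia_i .$$

The set $Z=\{x\in C:\tau(x)\ge m+\frac12\}$ is closed. It contains

$$x^*=\tfrac12e+\ell\big(2+\log(8m)\big)\sum_i(a_i+b_i),$$

because $\sum_{i\le m}u_i\le1/8$ and $\beta\ge3/4$ at this point. By (4.4), $\|x^*\|^2\le\frac14+128m\Lambda^4\omega^2\le1$.

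Finally, put

$$\chi(x)=\Big(1-\frac{\operatorname{dist}(x,C)}\gamma\Big)_+,\qquad\varphi(x)=\min\Big\{1,\frac{\operatorname{dist}(x,Z)}\omega\Big\},\qquad F=-\frac{\varphi}{21}\,(\omega e+\gamma\chi V).$$

Then $F(x^*)=0$, so (A3) holds.

**Step 3.** *Condition (A2).* Along a segment in $\{\xi>0\}$, relations (4.5) and (4.6) give

$$\|\dot\alpha'\|\le2\|\dot\alpha\|+2\vartheta|\dot\xi|+\frac{|\dot\beta|}{2\|\pi\|}.$$

Using (4.5) again, with $\dot\beta=\exp(-\xi)\dot\xi$, we obtain

$$\|\dot\pi\|\le4\|\pi\|\big(\|\dot\alpha\|+|\dot\xi|\big)+2\exp(-\xi)|\dot\xi| .$$

Thus $\vartheta\|\dot\pi\|\le4\Delta(\|\dot\alpha\|+|\dot\xi|)$ and $|\dot\Delta|\le5\Delta(\|\dot\alpha\|+|\dot\xi|)$. Since $\|V\|\le1$, it follows that $\|\dot V\|\le9(\|\dot\alpha\|+|\dot\xi|)$.

Moreover, $V\to0$ uniformly as $\xi\downarrow0$, because $\|\pi\|\le\beta$. Since $\ell\ge\gamma$, the map $\gamma V$ is $18$-Lipschitz on $H$. Hence $\gamma\chi V$ is $19$-Lipschitz and $F$ is $1$-Lipschitz. Clearly $\|F(0)\|\le1$.

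**Step 4.** *Condition (A1).* On $C$ we have $\chi=1$, and $\xi$ is affine. Put $\Phi=\omega e+\gamma V$. We claim that, for $x,y\in C$,

$$\tau(y)\ge\tau(x)\quad\Longrightarrow\quad\langle\Phi(x),y-x\rangle\ge0, \tag{4.7}$$

with strict inequality if $\tau(y)>\tau(x)$.

This is immediate when $\xi(x)\le0$. Otherwise, let $w_i=w_i(\tau(x))$. Then $\sum_iw_iu_i(y)\le\beta(y)$, strictly if $\tau(y)>\tau(x)$. With $\pi=\pi(x)$, the concavity of $\beta$ in $\xi$ and the convexity of the exponential give

$$\exp(-\xi(x))\big(\xi(y)-\xi(x)\big)\ge\beta(y)-\beta(x)\ge-\langle\pi,\alpha'(y)-\alpha'(x)\rangle .$$

By (4.6) and the Cauchy–Schwarz inequality,

$$\langle\pi,\alpha'(y)-\alpha'(x)\rangle\le\langle\pi,\alpha(y)-\alpha(x)\rangle+\vartheta\|\pi\|\big(\xi(y)-\xi(x)\big).$$

Therefore $\Delta(x)(\xi(y)-\xi(x))+\langle\pi,\alpha(y)-\alpha(x)\rangle\ge0$. Multiplying by $\gamma\omega/\Delta(x)$ proves (4.7), including the strict case.

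Now let $\langle F(x),y-x\rangle\ge0$. If $\tau(y)\le\tau(x)$, then (4.7) with $x$ and $y$ exchanged gives $\langle F(y),y-x\rangle\ge0$. If $\tau(y)>\tau(x)$, the strict case forces $\varphi(x)=0$. Then $x\in Z$, so $y\in Z$ and $F(y)=0$.

**Step 5.** *Property (4.3).* If $\tau(x)>k\ge1$, then $u_k<1$. Hence $\alpha_k'>2$, and so

$$\langle a_k,x\rangle>\ell. \tag{4.8}$$

Suppose that $\langle b_k,x\rangle=0$ and $\langle a_i,F(x)\rangle\ne0$ for some $i>k$. By (4.8), $d(x)>\ell/\sqrt2=2\sqrt2\,\Lambda\omega$.

On the other hand, $\chi(x)>0$ and $\xi(x)>0$. Thus $y=P_Cx$ satisfies $\|y-x\|<\gamma$ and $d(y)^q\le\frac12-\langle e,y\rangle\le(\Lambda+1)\gamma$. This gives $d(x)\le(\Lambda+2)\omega$, a contradiction.

**Step 6.** *The residual.* By Lemma 4.2, it remains to show that $\langle a_m,x\rangle=0$ implies $r(x)>\varepsilon$. Suppose that $r(x)\le\varepsilon$, and let $y=P_C(x-F(x))$. By (4.8), $\operatorname{dist}(y,Z)\ge\ell-\varepsilon\ge\omega$, so $\varphi(y)=1$.

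Lemma 2.1(iii) gives $\nu\in N_C(y)$ with $\|\nu-\Phi(y)\|\le42\varepsilon<\gamma/4$. In particular $\nu\ne0$, so $y$ is a boundary point and $\nu$ has the form (4.2). Comparing the components along $e$, the $b_i$ and the $a_i$, we find

$$\lambda>\frac\omega2,\qquad\frac{\lambda\|g\|}{\sqrt2}<\frac\gamma4,\qquad\Big\|\lambda\sum_ig_ia_i-\gamma V(y)\Big\|<\frac\gamma4. \tag{4.9}$$

The last two inequalities imply $\|V(y)\|<1/2$.

If $\xi(y)\ge\Lambda-1$, then $\beta\ge3/4$. Since $y\notin Z$, we have $\sum_i\pi_i>1/4$, so $\|\pi\|>1/(4\sqrt m)$. By (4.4), $\|V(y)\|\ge1/2$, a contradiction.

If $\xi(y)<\Lambda-1$, then $d(y)^q=\frac12-\langle e,y\rangle>\gamma$. Hence $\|g\|\ge\gamma/\omega$ and $\lambda\|g\|>\gamma/2$, contrary to (4.9). ∎

### Problem 2. A common solution with a fixed point problem

A mapping $U:H\to H$ is quasi-nonexpansive if $Fix(U)\neq\varnothing$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. We strengthen (A3) by requiring $x^*\in Fix(U)$, and we seek $x$ with

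$$r(x)\le\varepsilon,\qquad\|Ux-x\|\le\varepsilon. \tag{4.10}$$

Standard steps achieve this with $O(\varepsilon^{-2})$ operations of each kind. If $r(w)>\varepsilon$, apply (2.2) with $G=F$. Since $r(w)\le4\|w-y\|$, this decreases $\|w-x^*\|^2$ by at least $3\varepsilon^2/64$. If $\|Uw-w\|>\varepsilon$, replacing $w$ by $(w+Uw)/2$ decreases it by at least $\varepsilon^2/4$. The next theorem shows that smoothness of $C$ does not improve this order.

**Theorem 4.2** Let $0<\varepsilon\le1/50$ and $N\in\mathbb N$. Consider the common solution problems above with $q=2$, $\rho=1/4$, $\kappa=6$, a constant operator $F$, and a continuous quasi-nonexpansive $U$ such that $I-U$ is demiclosed at zero. Suppose that a method achieves (4.10) on all of them, using at most $N$ evaluations of $F$ and $U$. Then on some such problem it uses at least $\lfloor(24\varepsilon)^{-2}\rfloor-1$ projections onto $C$.

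**Proof** Put $A=3\varepsilon$, $m=\lfloor(8A)^{-2}\rfloor$ and $\zeta=1/(2\sqrt{N+1})$. Take $C$ from (4.1) with $q=2$, and let $F\equiv-e$. Extend the orthonormal system by vectors $z_1,\dots,z_{N+1}$.

Given an orthonormal list $(h_j)$, thresholds $t_j>0$ and a budget $b>0$, put $v_j=(t_j-\langle h_j,x\rangle)_+$ and

$$Y(x)=\sum_j\min\Big\{v_j,\Big(b^2-\sum_{i<j}v_i^2\Big)_+^{1/2}\Big\}\,h_j .$$

Then $\|Y(x)\|=\min\{b,\|v\|\}$. If $v_i\ge b$, all later coefficients of $Y(x)$ vanish. We use two such maps:

- $Y_1$ has the list $a_1,\dots,a_m$, thresholds $4A$ and budget $A$.
- $Y_2$ has the list $z_1,\dots,z_{N+1},a_1,\dots,a_m$ and budget $\zeta$. Its thresholds are $\zeta$ for the $z_j$ and $4A$ for the $a_i$.

Define

$$Ux=x+\tfrac12\big(\chi(x)Y_1(x)+Y_2(x)\big),\qquad\chi(x)=\min\{1,(2-d(x)/A)_+\}.$$

The fixed points of $U$ are exactly the points whose listed coordinates all reach their thresholds. The mapping only increases coordinates that are below their thresholds, and it never overshoots. Hence it is quasi-nonexpansive. Since $I-U$ is a continuous function of finitely many coordinates, it is demiclosed.

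The point $\frac12e+4A\sum_i(a_i+b_i)+\zeta\sum_jz_j$ is a common solution. Its squared norm is $\frac12+32mA^2\le1$.

The map $\chi Y_1$ satisfies (4.3). Indeed, a nonzero coefficient of index greater than $k$ requires $\langle a_k,x\rangle>3A$. If also $\langle b_k,x\rangle=0$, then $d(x)>2A$ and $\chi(x)=0$.

Suppose that the method always uses at most $m-2$ projections. Run the construction of Lemma 4.2. At the $j$-th evaluation of $U$, also choose $z_j$ orthogonal to the vectors already chosen and to all queries, including the current one. Then $Y_2(x)$ involves only $z_1,\dots,z_j$, so every answer is determined. We obtain a problem on which the output satisfies $\langle a_m,x\rangle=0$, and hence $\|Y_1(x)\|=A$.

Suppose that $r(x)\le\varepsilon$, and let $y=P_C(x+e)$. The normal vector $x+e-y=\lambda(e+g)$ satisfies $|\lambda-1|\le\varepsilon$ and $2\lambda\,d(y)=\lambda\|g\|\le\varepsilon$. Thus $d(x)\le2\varepsilon$ and $\chi(x)=1$. All coefficients of $Y_1$ and $Y_2$ are nonnegative, so $\|Ux-x\|\ge A/2>\varepsilon$. Therefore (4.10) fails. ∎

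**Remark 4.1** In both problems, $F$ is a Lipschitz function of finitely many coordinates and has finite-dimensional range. The bifunctions therefore satisfy the Lipschitz-type and weak continuity assumptions used in [7].

## 5 Conclusions

For pseudomonotone equilibrium problems under Conditions (A) and (B), the optimal dimension-free number of projections for deterministic methods is $\varepsilon^{-2/q}$, up to logarithmic factors. Algorithm 3.1 attains it with the same order of gradient evaluations as the extragradient method. A quasi-nonexpansive fixed point condition raises this number to $\varepsilon^{-2}$ even on $2$-smooth sets.

The constants in (3.1) are far from optimized, and we make no claim about numerical performance. Our upper bound does not cover bifunctions that are nonsmooth in the second argument. Theorem 4.1 assumes pseudomonotonicity only on $C$, as in [7]. We do not know whether pseudomonotonicity on all of $H$ permits fewer projections.
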